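# EXACT LARGE DEVIATION RATES FOR A BRANCHING PARTICLE APPROXIMATION OF THE ZAKAI EQUATION ON THE TORUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability, averaged over the observations, that the branching particle method of Crisan, Gaines, and Lyons is inaccurate. The signal is a Brownian motion with smooth drift on a torus, its initial density is bounded above and below, and the sensor $h$ is continuous and nonconstant. For $0\le a<1/4$, consider the probability that a histogram with cells of side about $1/\log n$ has relative error above $\varepsilon n^{-a}$. Its logarithm is asymptotic to $-(1-4a)^2(\log n)^2/(8\rho^2)$ if the convex hull of the range of $h$ is at distance $\rho>0$ from the origin. If $\rho=0$ and $h\in C^1$, it is asymptotic to $-(1-4a)^3(\log n)^3/(54D^2)$, where $D$ is an Agmon distance in Wasserstein space. For a small fixed error in the weak topology, centering $h$ gives failure probability $\exp(-\Theta(\log^3 n))$. This order cannot be improved by any unbiased branching of equal-mass particles that move like the signal, with the same branching times and polynomially many initial particles. For $h\in C^2$, unbiased fixed-size resampling cannot improve it either.

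**Key words.** nonlinear filtering, Zakai equation, branching particle systems, large deviations, extinction

**AMS subject classifications.** 93E11, 60F10, 60J80, 65C35

## 1. Introduction

Suppose that a Markov signal $X$ is observed through
$$Y_t=\int_0^t h(X_s)\,ds+W_t,$$
where $W$ is an independent Brownian motion. The conditional law of $X_t$ is $\pi_t=p_t/p_t(1)$, where $p$ solves the Zakai equation. Crisan, Gaines, and Lyons [7] approximate $p$ by a cloud $U_n$ of particles of mass $1/n$, which move like the signal and branch with minimal variance at the times $k/n$. They prove convergence in measure. Their estimates give a root mean square error $O(n^{-1/4})$, and the exact mean square rate was found in [6].

We ask how far this convergence in measure can be strengthened. The signal is a Brownian motion with smooth drift on a torus, its initial density is bounded above and below, and $h$ is continuous and nonconstant. All probabilities include the randomness of $Y$.

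Let $R_n$ be the largest relative error of the normalized cloud at time 1, over cells of side about $1/\log n$. Let $\rho$ be the distance from $0$ to the convex hull of the range of $h$. For $0\le a<1/4$ and $0<\varepsilon<1$ we prove that
$$\log P(R_n>\varepsilon n^{-a})\sim
\begin{cases}
-\dfrac{(1-4a)^2}{8\rho^2}\,(\log n)^2, & \rho>0,\\[3mm]
-\dfrac{(1-4a)^3}{54D^2}\,(\log n)^3, & \rho=0,\ h\in C^1.
\end{cases}\tag{1}$$
The constant $D$ is defined in (5). It does not depend on the drift or the initial law, and it equals 1 for $h(x)=\cos x$.

Subtracting a constant from $h$ does not change the filtering problem, but by (1) it can change the power of $\log n$. After centering, the probability of a small fixed error in the weak topology is $\exp(-\Theta(\log^3n))$. We show that no other unbiased offspring law, however correlated, improves this order, even with polynomially many particles. For $h\in C^2$ the same is true of unbiased fixed-size resampling. In particular, none of these methods satisfies a bound $\exp(-n^c)$. Weighted Monte Carlo without branching fails with probability at least $\exp(-C\log^2n)$. Thus centered branching is asymptotically more reliable than weighting, although its mean square rate is worse.

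The second section describes the model, and the third states the results. In the fourth section we find the lower tail of the density of $p_t$. In the fifth we study the particles for a fixed observation path, and in the sixth we prove (1). The seventh section treats other mechanisms, and the last contains examples.

The closest earlier work falls into three groups.

- **Mean square error.** The rates in [6], [7] reflect a branching variance of order $n^{-1/2}$ per particle and step. Hairer and Weare [14] study the same noise in diffusion Monte Carlo.
- **Deviations for fixed observations.** In discrete time, large deviation and exponential estimates are given in [8], [9], [10], [12]. There the observations are frozen and each weight is a function of one time step. In (1), rare observation paths dominate.
- **Lower tails of stochastic heat equations.** Hu and Lê [15] bound the probability of a value below $e^{-\ell}$ by $e^{-c\ell^2}$ for a large class of noises. Sharp results for space-time white noise include [5], [16], where [16] optimizes over a shift of the noise. The cubic scaling for spatially smooth forcing appears in the instanton calculation [13] for the Burgers equation.

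We know of no earlier counterpart of (1), of the sharp tail in Proposition 4.1, or of the lower bound for all mechanisms. The constant $D$ combines Agmon's metric [1] with the kinetic description of Wasserstein distance [3]. The other tools are classical: the entropy bound behind [4], generating functions, and many-to-one formulas.

## 2. The nonlinear filtering problem

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$. The signal has generator $A=\frac12\Delta+b\cdot\nabla$, with $b$ smooth. Its initial law has a density $\pi_0$ lying between two positive constants. The sensor $h:\mathbb T\to\mathbb R^{d'}$ is continuous and nonconstant, and $H=\max|h|$. These assumptions hold throughout. Positive constants $c,C$ may depend on the model and on fixed parameters.

We use the following standard bounds for $0<s\le1$, where $g_s$ is the transition density of $X$ (see [2] for the first):
$$e^{-C/s}\le g_s(x,z)\le Cs^{-d/2},\qquad \int g_s(x,z)\,dx\ge e^{-Cs},\tag{2}$$
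$$\mathbb P_x\Big(\sup_{t\le s}\operatorname{dist}(X_t,x)>r\Big)\le C_re^{-c_r/s}\qquad(r>0).\tag{3}$$

Under the reference measure $\tilde P$, the process $Y$ is a Brownian motion. For a continuous path $v$, let
$$\Lambda_t(v)=\exp\Big(\int_0^th(v_s)\cdot dY_s-\frac12\int_0^t|h(v_s)|^2ds\Big).$$
We take versions of such integrals that are jointly measurable in $v$ and the relevant increments of $Y$. The symbol $\mathbb E$ denotes integration over auxiliary paths with $Y$ frozen, so that $p_t(\varphi)=\mathbb E[\varphi(X_t)\Lambda_t(X)]$.

On events determined by $Y$ and by the simulation, the physical measure is $dP=p_1(1)\,d\tilde P$. For deterministic $u\in L^2([0,1];\mathbb R^{d'})$, let $P^u$ be obtained from $\tilde P$ by giving $Y$ the drift $u$. Then
$$E^u[p_t(\varphi)]=Z^u_t(\varphi):=\mathbb E\Big[\varphi(X_t)\exp\int_0^tu_s\cdot h(X_s)\,ds\Big].$$

LEMMA 2.1. *For every such event $F$ and every $q>1$, we have $P(F)\le C_q\tilde P(F)^{1/q}$, $\tilde P(F)\le C_qP(F)^{1/q}$, and*
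$$\tilde P(F)\ge P^u(F)^q\exp\Big(-\frac{q}{q-1}\,\frac{\|u\|_2^2}{2}\Big).\tag{4}$$

*Proof.* By Jensen's inequality, $p_1(1)$ has finite $\tilde P$-moments of all real orders. Apply Hölder's inequality to this density, to its inverse, and to the Cameron–Martin density. □

It therefore suffices to prove all logarithmic estimates under $\tilde P$.

Put $\rho=\min_\mu|\mu(h)|$, where $\mu$ ranges over probability measures on $\mathbb T$. For a random absolutely continuous path $\gamma$ with $\mathbb E\int|\dot\gamma|^2<\infty$, write
$$m_s=\mathbb E\,h(\gamma_s),\qquad v_s=(\mathbb E|\dot\gamma_s|^2)^{1/2}.$$
If $\rho=0$ and $h\in C^1$, define
$$D(x)=\inf\Big\{\int_0^1|m_s|\,v_s\,ds:\ \gamma_0=x,\ m_1=0\Big\},\qquad D=\sup_xD(x).\tag{5}$$
Geodesics to a random point $\zeta$ with $\mathbb Eh(\zeta)=0$ show that $D<\infty$. Since $|\dot m_s|\le\operatorname{Lip}(h)v_s$, we have $D(x)\ge|h(x)|^2/(2\operatorname{Lip}(h))$, so $D>0$. Also, $D(x)=0$ if $h(x)=0$.

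## 3. The particle systems and their errors

Write $L=\log n$. We always take $n$ sufficiently large.

The system $U_n$ of [7] starts from $n$ independent samples of $\pi_0$, each of mass $1/n$. During $[k/n,(k+1)/n]$ the particles move as independent copies of the signal. A particle with path $V$ then leaves $\lfloor\mu_k(V)\rfloor$ or $\lfloor\mu_k(V)\rfloor+1$ offspring at its position, with mean
$$\mu_k(V)=\exp\Big(I_k(V)-\frac12\int_{k/n}^{(k+1)/n}|h(V_s)|^2ds\Big),\qquad I_k(V)=\int_{k/n}^{(k+1)/n}h(V_s)\cdot dY_s.$$
The offspring numbers are conditionally independent. Their variances are $\nu(\mu_k)$, where $\nu(x)=\{x\}(1-\{x\})$ and $\{x\}$ is the fractional part.

Suppose that $|h|\ge h_0>0$ along a fixed path $V$. With probability bounded below, the Gaussian variable $I_k(V)$ lies between one and two standard deviations, and then $\mu_k(V)-1$ is of order $n^{-1/2}$. Hence
$$\tilde E\,\nu(\mu_k(V))\ge cn^{-1/2}.\tag{6}$$
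Conditioning one step at a time gives the many-to-one formula
$$E^u\sum_iF(V^i)=n\,\mathbb E\Big[F(X)\exp\int_0^tu_s\cdot h(X_s)\,ds\Big].\tag{7}$$
Here $F\ge0$, and the sum is over the ancestral paths of the particles alive at a branching time $t$.

Let $\pi^n$ be the normalized empirical measure at time 1. Divide $\mathbb T$ into $\lceil L\rceil^d$ congruent cubes, called cells, and set
$$R_n=\max_{B\text{ a cell}}\Big|\frac{\pi^n(B)}{\pi_1(B)}-1\Big|,\qquad \Delta_n=\mathcal W_1(\pi^n,\pi_1).$$
Both errors are $+\infty$ if the system is extinct. Note that $\Delta_n\le C(R_n+1/L)$. By compactness, the Wasserstein distance $\mathcal W_1$ can be replaced in the results below by any metric for the weak topology, including the one in [7].

THEOREM 3.1. *Assume either that $\rho>0$, or that $\rho=0$ and $h\in C^1$. Then* (1) *holds for all $a\in[0,1/4)$ and $\varepsilon\in(0,1)$.*

THEOREM 3.2. *For all sufficiently small $\varepsilon>0$, the following hold.*

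(i) *If $\rho>0$, then $\log P(\Delta_n>\varepsilon)\sim-L^2/(8\rho^2)$. The probability of extinction by time 1 has the same logarithmic asymptotics.*

(ii) *If $\int h\,dx=0$, or if $\rho=0$ and $h$ is Lipschitz, then $e^{-CL^3}\le P(\Delta_n>\varepsilon)\le e^{-cL^3}$.*

(iii) *If $h(x)=\operatorname{dist}(x,0)^\alpha$ with $0<\alpha<1$, then $e^{-CL^{2+\alpha}}\le P(\Delta_n>\varepsilon)\le e^{-cL^{2+\alpha}}$.*

We do not identify the constants in (ii) and (iii).

Next consider general schemes. Such a scheme starts with $N$ particles of equal mass, at positions independent of $Y$. The motion and the branching times are as above. The joint law of the offspring numbers $\xi^j$ may depend in any way on the past of the particles and of $Y$. We require one of two conditions.

- **Branching type.** The conditional mean of $\xi^j$ is $\mu_k(V^j)$.
- **Resampling type.** We have $\sum_j\xi^j=N$, and the conditional mean of $\xi^j$ is $N\mu_k(V^j)/\sum_i\mu_k(V^i)$.

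The second type includes multinomial, residual, stratified, and systematic resampling, with any ordering of the particles.

THEOREM 3.3. *There is $\varepsilon_0>0$ such that, for every $k_0\ge1$, there are $C$ and $n_0$ with*
$$P(\Delta_n>\varepsilon_0)\ge e^{-CL^3}\qquad(n\ge n_0)$$
*for every scheme of branching type with $N\le n^{k_0}$. If $h\in C^2$, the same holds for every scheme of resampling type.*

For a constant vector $y$, replacing $(h,Y_t)$ by $(h-y,Y_t-yt)$ leaves $\pi_t$ unchanged. So Theorem 3.2(ii) shows that the method of [7], after centering, attains the order in Theorem 3.3 for every continuous nonconstant sensor.

PROPOSITION 3.4. *Let $X^1,\dots,X^n$ be independent copies of the signal, and replace $\pi^n$ by $\sum_i\Lambda_1(X^i)\delta_{X^i_1}/\sum_i\Lambda_1(X^i)$. Then $P(\Delta_n>\varepsilon)\ge e^{-CL^2}$ for all sufficiently small $\varepsilon$.*

## 4. The lower tail of the solution

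The adjoint of $A$ is $\frac12\Delta-b\cdot\nabla-\operatorname{div}b$. Let $X'$ be Brownian motion with drift $-b$. By time reversal, $p_t$ has the density
$$p_t(z)=\mathbb E_z\Big[\pi_0(X'_t)\,e^{-\int_0^t\operatorname{div}b(X'_s)ds}\,\Lambda_t(X'_{t-\cdot})\Big],\tag{8}$$
and the analogous formula holds for $Z^u_t$. Set
$$q(\ell)=\sup_{t\le1,\,z}\tilde P\big(p_t(z)\le e^{-\ell}\big),\qquad
\mathcal I(\ell)=\begin{cases}\ell^2/(2\rho^2),&\rho>0,\\ 4\ell^3/(27D^2),&\rho=0,\ h\in C^1.\end{cases}$$

PROPOSITION 4.1. *In* (i) *and* (ii)*, assume that $\rho>0$, or that $\rho=0$ and $h\in C^1$.*

(i) *As $\ell\to\infty$, $q(\ell)\le\exp(-(1-o(1))\mathcal I(\ell))$.*

(ii) *For each $\epsilon>0$ there is a ball $O$ on which $|h|$ is bounded away from zero, with the following property. For large $\ell$ and every $t\in[1-1/\ell,1]$, some deterministic $u$ supported in $[0,t]$ satisfies*
$$\tfrac12\|u\|_2^2\le(1+\epsilon)\mathcal I(\ell),\qquad\|u\|_1\le C\ell,\qquad Z^u_t(O)\le e^{-\ell}.$$
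*If $\rho>0$, one can take $O=\mathbb T$.*

(iii) *For large $\ell$, we have $q(\ell)\le e^{-c\ell^3}$ if $\int h\,dx=0$. We have $q(\ell)\le e^{-c\ell^{2+\alpha}}$ if $\rho=0$ and $h$ is $\alpha$-Hölder, $0<\alpha\le1$.*

*Proof of* (i) *and* (iii). Let $\gamma$ be a random path from $z$, with mean energy $\mathcal E=\mathbb E\int_0^\infty|\dot\gamma|^2$. Let $\omega$ be an independent Ornstein–Uhlenbeck process, $d\omega=-\kappa\omega\,ds+dB$ with $\omega_0=0$. Thus $\mathbb E|\omega_s|^2\le d/(2\kappa)$. By Girsanov's theorem, the law of $\gamma+\omega$ on $[0,t]$ has relative entropy at most
$$\mathcal H=\tfrac12\big(\sqrt{\mathcal E}+\sqrt{\kappa d}+\|b\|_\infty\big)^2$$
with respect to the law of $X'$. Put $f_s=\mathbb Eh(\gamma_s+\omega_s)$. Jensen's inequality in (8) and the stochastic Fubini theorem give
$$\log p_t(z)\ge-C-\mathcal H+\int_0^tf_{t-s}\cdot dY_s.$$
The last integral is Gaussian. For $\ell>\mathcal H+C$ it follows that
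$$\tilde P\big(p_t(z)\le e^{-\ell}\big)\le\exp\Big(-\frac{(\ell-\mathcal H-C)^2}{2\int_0^1|f_s|^2ds}\Big).\tag{9}$$

First let $\gamma$ follow a shortest geodesic to a random point $\zeta$ in time $1/\kappa$, and then stop. For $\kappa\ge1$ we have $\mathcal H\le C\kappa$.

If $\rho>0$, take $|\mathbb Eh(\zeta)|=\rho$ and $\kappa=\sqrt\ell$. Then $\int_0^1|f|^2\to\rho^2$ uniformly in $z$, which proves (i) in this case.

For (iii), take $\kappa=c\ell$ with $c$ so small that $\mathcal H\le\ell/2$. If $\int h\,dx=0$, let $\zeta$ be uniform. Then $f_s=0$ for $s\ge1/\kappa$, so $\int_0^1|f|^2\le C/\ell$. In the Hölder case, choose $\zeta$ with $\mathbb Eh(\zeta)=0$. Then $\int_0^1|f|^2\le C\ell^{-\alpha}$. Both assertions follow from (9).

Now let $\rho=0$ and $h\in C^1$, and put $D'=D+\epsilon$. Choose a path from $z$, admissible in (5), and $\epsilon'>0$ such that
$$\int_0^1(|m_s|+\epsilon')(v_s+\epsilon')\,ds\le D'.$$
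Run this path on the new clock
$$s\mapsto\frac1\lambda\int_0^s\frac{v_r+\epsilon'}{|m_r|+\epsilon'}\,dr,$$
and stop it at its endpoint. The resulting path satisfies
$$\mathcal E\le\lambda D',\qquad\int_0^\infty|\mathbb Eh(\gamma_s)|^2ds\le D'/\lambda.$$
Take $\lambda=2\ell/(3D')$ and $\kappa=\epsilon\ell$. Then $\mathcal H\le(\frac13+C\sqrt\epsilon)\ell$ for large $\ell$, with $C$ independent of $\epsilon\le1$. Since $\omega_s$ is centered and $\nabla h$ is uniformly continuous,
$$\sup_{y,s}|\mathbb Eh(y+\omega_s)-h(y)|=o(\kappa^{-1/2}).$$
Hence $\int_0^1|f|^2\le(1+o(1))\,3D'^2/(2\ell)$, uniformly in $z$. Substitute in (9) and let $\epsilon\to0$.

*Proof of* (ii). If $\rho>0$, there is a unit vector $e$ with $e\cdot h\ge\rho$ everywhere. Take $u=-\ell e/(\rho t)$ on $[0,t]$.

If $\rho=0$, choose $x_0$ with $D(x_0)$ close to $D$. In particular $h(x_0)\ne0$. Among laws of paths on $[0,T]$ starting at $x_0$, minimize
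$$\frac12\,\mathbb E\int_0^T|\dot\gamma_s|^2ds+\frac12\int_0^T|m_s|^2ds.$$
The energy has compact sublevel sets, and the second term is weakly continuous. So a minimizer exists. From now on $m$ refers to this minimizer. Call the minimum $\Psi$, and put $\Pi=\frac12\int_0^T|m|^2$.

We claim that
$$\liminf_{T\to\infty}\Psi\ge D(x_0).\tag{10}$$
The stopped geodesics used above show that $\Psi$ is bounded in $T$. Thus $|m_{s_0}|^2\le C/T$ for some $s_0\le T$. By compactness, the law of $\gamma_{s_0}$ is at $\mathcal W_2$-distance $o(1)$ from $\{\mu:\mu(h)=0\}$. Appending geodesics at time $s_0$ gives a path admissible in (5), after a linear change of time. Therefore
$$D(x_0)\le\int_0^{s_0}|m_s|v_s\,ds+o(1)\le\Psi+o(1),$$
which is (10).

Fix a large $T$. Mix the minimizer with a small multiple of the point mass at a path $\chi$ of finite energy starting at $x_0$. The derivative of the objective is nonnegative, which means that
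$$\frac12\int_0^T|\dot\chi_s|^2ds+\int_0^Tm_s\cdot h(\chi_s)\,ds\ge\Psi+\Pi.\tag{11}$$
Let $\lambda=(1+\epsilon')\ell/(\Psi+\Pi)$. Define $u_{t-s}=-\lambda^2m_{\lambda s}$ for $0\le s\le T/\lambda$, and $u=0$ otherwise. Then $\|u\|_1\le C\ell$. The function $x\mapsto x/(\Psi+x)^3$ on $[0,\infty)$ is largest at $\Psi/2$, so
$$\tfrac12\|u\|_2^2=\lambda^3\Pi\le(1+\epsilon')^3\frac{4\ell^3}{27\Psi^2}.$$
By (10), this is at most $(1+\epsilon)\mathcal I(\ell)$ for suitable $x_0$, $T$, and $\epsilon'$.

Let $O$ be the ball of radius $r$ about $x_0$. By time reversal,
$$Z^u_t(O)\le C\sup_{z\in O}\mathbb E_z\exp\Big(-\lambda\int_0^Tm_s\cdot h(X'_{s/\lambda})\,ds\Big).$$
The path $X'_{s/\lambda}$ stays within $r+\|b\|_\infty T/\lambda$ of $x_0+\lambda^{-1/2}B_s$, where $B$ is a Brownian motion. Schilder's theorem and Varadhan's lemma [11, Theorems 5.2.3 and 4.3.1] say that, for bounded continuous $F$,
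$$\lambda^{-1}\log\mathbb Ee^{-\lambda F(x_0+\lambda^{-1/2}B)}\to-\inf_{\chi_0=x_0}\Big(F(\chi)+\frac12\int_0^T|\dot\chi|^2\Big).$$
Together with (11), this gives $Z_t^u(O)\le\exp(-\lambda(\Psi+\Pi-\delta_r-o(1)))$, where $\delta_r\to0$ as $r\to0$. For small $r$ the bound is below $e^{-\ell}$, and $|h|$ is bounded away from zero on $O$. □

With $t=1$, Markov's inequality gives $P^u(p_1(O)\le2e^{-\ell})\ge1/2$. Taking the exponent in (4) large, we obtain
$$\tilde P\big(p_1(O)\le2e^{-\ell}\big)\ge e^{-(1+2\epsilon)\mathcal I(\ell)}\qquad\text{for large }\ell.\tag{12}$$

## 5. The system given the observation

Let $\beta=HL^2n^{-1/2}$. Define $\hat\mu_k$ by clipping $I_k$ to $[-\beta,\beta]$ in the formula for $\mu_k$. Then $|\hat\mu_k-1|\le2\beta$, and the proof of (6) applies to $\hat\mu_k$ as well.

Run the algorithm with these means and the same random inputs, and call its final state $\hat U$. By (7), the original system has on average $n$ particles in each step. Therefore
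$$\tilde P(\hat U\ne U_n(1))\le2n^2e^{-L^4/2}.\tag{13}$$

Put $W_{j,k}=\prod_{j\le i<k}\hat\mu_i(X)$ and $\hat p_k(\varphi)=\mathbb E[W_{0,k}\varphi(X_{k/n})]$. Let $Q_{j,k}\varphi(x)=\mathbb E_x[W_{j,k}\varphi(X_{k/n})]$, where the path starts from $x$ at time $j/n$. Finally, let $J=\lceil n/L^5\rceil$, fix $\theta\in(0,1/2)$, and put $\sigma=n^{-\theta}$.

LEMMA 5.1. *There is an event $\mathcal G_n$, determined by $Y$, with*
$$\tilde P(\mathcal G_n^c)\le Cn^{d+1}q(\theta L)+e^{-cL^4},$$
*on which the following hold for all $k\le n$:*

(a) $\|\hat p_k-p_{k/n}\|_1\le n^{-d-2}$;

(b) *the density of $\hat p_k$ is at least $\sigma/8$;*

(c) $\sup_x\mathbb E_x(W_{j,k}-1)^2\le C/L$ *whenever* $0\le k-j\le J$.

*Proof.* Given the path, the clipped integrals are independent and symmetric. Their moment generating functions are at most $e^{\lambda^2H^2/(2n)}$, because clipping decreases $\cosh(\lambda I_k)$. In particular $\tilde E\,\mathbb EW_{0,k}^2\le C$. The Cauchy–Schwarz inequality now gives $\tilde E\|\hat p_k-p_{k/n}\|_1\le C\sqrt n\,e^{-L^4/4}$, and (a) follows from Markov's inequality.

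Outside an event of probability $Cn^{d+1}q(\theta L)$, every set $\{p_{k/n}\le\sigma\}$ has volume at most $n^{-d}$. By (a), the set $\{\hat p_k<\sigma/2\}$ then has volume at most $2n^{-d}$. Since $\hat\mu_k\ge1/2$, the bounds (2) give
$$\hat p_{k+1}(z)\ge\frac\sigma4\big(e^{-C/n}-2n^{-d}\,Cn^{d/2}\big)\ge\frac\sigma8.$$
Also $\hat p_0=\pi_0\ge\sigma/8$. This proves (b).

For (c), let $r=L^4$ and $f_{j,k}(x)=\mathbb E_x(W_{j,k}-1)^2$. The bound on moment generating functions gives
$$\|\log W_{j,k}\|_{4r}\le C\sqrt{rJ/n},\qquad\|e^{|\log W_{j,k}|}\|_{4r}\le C,$$
with norms taken over both $Y$ and the path. Since $|W-1|\le|\log W|e^{|\log W|}$, we get $\tilde Ef_{j,k}(x)^r\le(C/L)^r$. So, outside an event of probability $Cn^2e^{-r}$, all the norms $\|f_{j,k}\|_{L^r(\mathbb T)}$ are at most $C/L$. Separating the first step, for $j<k$,
$$f_{j,k}(x)\le8\beta^2+3\int g_{1/n}(x,z)f_{j+1,k}(z)\,dz\le8\beta^2+3(Cn^{d/2})^{1/r}\|f_{j+1,k}\|_{L^r(\mathbb T)}\le C/L.\qquad\square$$

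LEMMA 5.2. *For a cell $B$, put $N_B=n\hat U(B)$ and $\lambda_B=n\hat p_n(B)$. On $\mathcal G_n$, for all $\delta\in(0,1)$,*
$$\tilde P\big(|N_B-\lambda_B|>\delta\lambda_B\mid Y\big)\le2\exp\big(-c\delta^2n^{1/2-\theta}L^{-C}\big),\qquad\tilde E\big[e^{N_B/(2\lambda_B)}\mid Y\big]\le e^2.$$

*Proof.* Let $\psi_j=Q_{j,n}1_B$ and $S=\max_j\|\psi_j\|_\infty$, so that $1\le S<\infty$. We first show that
$$S\le CL^{5d/2}\,\hat p_n(B)/\sigma.\tag{14}$$
Since $\hat p_j(\psi_j)=\hat p_n(B)$, part (b) gives $\|\psi_j\|_1\le8\hat p_n(B)/\sigma$. Suppose that the maximum defining $S$ is attained at some $j\le n-J$. By Cauchy–Schwarz, (c), and (2),
$$S^2\le2\sup_x\int g_{J/n}(x,z)\psi_{j+J}(z)^2dz\le CL^{5d/2}S\,\hat p_n(B)/\sigma.$$
Otherwise (c) gives $S\le2$, while (b) gives $\hat p_n(B)/\sigma\ge cL^{-d}$. In both cases (14) holds.

For $|z|<1$, let $1+w_j(x)$ be the conditional expectation of $(1+z)^{N_B}$, given $Y$, for a single ancestor at $x$ at time $j/n$. An offspring number of minimal variance with mean $\mu\in[0,2]$ has generating function $1+\mu w+(\mu-1)_+w^2$ at the point $1+w$. Hence $w_n=z1_B$ and
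$$w_j(x)=Q_{j,j+1}w_{j+1}(x)+\mathbb E_x\big[(\hat\mu_j-1)_+\,w_{j+1}(X_{(j+1)/n})^2\big].$$
Put $M=8\beta nS$ and let $|z|\le1/M$. We claim that
$$|w_j-z\psi_j|\le8\beta(n-j)Sz^2\psi_j.$$
Indeed, this bound at $j+1$ implies $w_{j+1}^2\le4z^2S\psi_{j+1}$. Since $(\hat\mu_j-1)_+\le2\beta\hat\mu_j$, the bound at $j$ follows.

Given $Y$, the $n$ initial families are independent. Thus
$$\tilde E\big[(1+z)^{N_B}\mid Y\big]\le\exp\big(\lambda_B(z+Mz^2)\big).$$
Take $z=\pm\delta/(6M)$ and use $\log(1+z)\ge z-z^2$. Markov's inequality bounds each tail by $\exp(-\delta^2\lambda_B/(12M))$. By (14), $\lambda_B/M\ge cn^{1/2-\theta}L^{-2-5d/2}$, which proves the first assertion. In particular $\lambda_B\ge M$, and the choice $z=1/\lambda_B$ gives the second. □

## 6. Deviations of the sequence $U_n$

We need a version of Kolmogorov's survival estimate.

LEMMA 6.1. *Suppose that $|h|$ is bounded away from zero on $O$. Start with one particle in $O$, and remove particles found outside $O$ at branching times. Under $\tilde P$, the family survives $J$ steps with probability at most $C\sqrt n/J$.*

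*Proof.* Let $\xi$ have mean $\mu$ and minimal variance, and let $0<\lambda\le1$. The inequality $e^x\ge1+x+x^2/(2e)$ for $|x|\le1$ gives
$$\log Ee^{-\lambda\xi}\ge-\lambda\mu+\lambda^2\nu(\mu)/(4e).$$
For a particle starting in $O$, we have $\tilde E\mu_k=1$. By (3), (6), and the continuity of $h$, we also have $\tilde E\nu(\mu_k)\ge cn^{-1/2}$.

Let $N_k$ be the size of the family. Conditional independence of the offspring numbers, followed by Jensen's inequality, gives
$$\tilde E\big[e^{-\lambda N_{k+1}}\mid\text{past up to step }k\big]\ge e^{-(\lambda-\delta\lambda^2)N_k},\qquad\delta=cn^{-1/2}.$$
The sequence $\lambda_0=1$, $\lambda_{i+1}=\lambda_i-\delta\lambda_i^2$ satisfies $1/\lambda_{i+1}\ge1/\lambda_i+\delta$. Consequently
$$(1-e^{-1})\tilde P(N_J>0)\le1-\tilde Ee^{-N_J}\le\lambda_J\le\frac1{\delta J}.\qquad\square$$

*Proof of Theorem 3.1.* The right side of (1) equals $-\mathcal I((\frac12-2a)L)$.

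*The upper bound.* Let $0<\theta<\frac12-2a$, and apply Lemma 5.2 to every cell with $\delta=\varepsilon n^{-a}/5$. If all cell counts are accurate within this tolerance, then (a) and (b) show that the normalized relative error is at most $\varepsilon n^{-a}$. With (13), we obtain
$$\tilde P(R_n>\varepsilon n^{-a})\le Cn^{d+1}q(\theta L)+e^{-cL^4}.\tag{15}$$
This holds for every continuous $h$. Apply Proposition 4.1(i) and let $\theta\uparrow\frac12-2a$.

*The lower bound for $a=0$.* Apply Proposition 4.1(ii) with $\ell=(\frac12+\eta)L$ and $t=1-J/n$. By (7), the expected number of particles in $O$ at time $t$ under $P^u$ is at most $n^{1/2-\eta}$. There is no drift after $t$. By Lemma 6.1, the probability that some surviving line stays in $O$ throughout $[t,1]$ is at most $CL^5n^{-\eta}$.

If $\rho>0$, then $O=\mathbb T$, so the system is extinct with $P^u$-probability tending to one.

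If $\rho=0$, consider the cell containing the center of $O$. By (3) and (7), the expected number of lines that end in this cell and visit $O^c$ during $[t,1]$ is at most $Cne^{H\|u\|_1}e^{-cL^5}$, which tends to zero. So the cell is empty, and $R_n\ge1$, with $P^u$-probability tending to one.

In both cases, apply (4) with a large exponent and let $\epsilon,\eta\to0$.

*The lower bound for $a>0$.* Take $0<\eta<a$, and put
$$\theta_0=\tfrac12-2a+\eta,\qquad\theta=\theta_0+\eta/2.$$
Choose $O$ from Proposition 4.1(ii), and let $\mathcal A_n=\{p_1(O)\le2n^{-\theta_0}\}$. If $\epsilon$ is small enough, then (12), Proposition 4.1(i), and Lemma 5.1 give $\tilde P(\mathcal G_n^c)=o(\tilde P(\mathcal A_n))$.

Choose disjoint balls $O_1,O_2\subset O$. Let $O_i'$ be the concentric ball of half the radius, and let $B_i$ be the union of the cells contained in $O_i$. The variables
$$a_k^i=\int_{O_i'}\mathbb E_x\big[\nu(\hat\mu_k);\,X_{(k+1)/n}\in O_i'\big]\,dx$$
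are independent in $k$ and lie in $[0,C\beta]$. By (3) and (6), their means are at least $cn^{-1/2}$. Hoeffding's inequality shows that
$$\sum_{k=n-J}^{n-1}a_k^i\ge cJn^{-1/2}\qquad(i=1,2)\tag{16}$$
outside an event of probability $2e^{-cJ/L^4}$.

Fix an observation path in $\mathcal A_n\cap\mathcal G_n$ that satisfies (16). Such paths have probability at least $\tilde P(\mathcal A_n)/2$. Number the balls so that $p_1(B_1)\le p_1(B_2)$, and set
$$\varphi=1_{B_1}-\frac{p_1(B_1)}{p_1(B_2)}1_{B_2},\qquad\psi_k=Q_{k,n}\varphi.$$
By (c) and (3), $\psi_k\ge1/2$ on $O_1'$ for $k\ge n-J$.

Given $Y$, the integrals of $\psi_k$ against the successive states of the clipped system form a martingale. Keep only the branching part of its variance, and use (b) and (16). This gives
$$\Sigma:=\tilde E[\hat U(\varphi)^2\mid Y]\ge\frac1n\sum_{k<n}\int\hat p_k(x)\,\mathbb E_x\big[\nu(\hat\mu_k)\psi_{k+1}(X_{(k+1)/n})^2\big]dx\ge cn^{-1/2-\theta}L^{-5}.$$
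In particular $\Sigma\ge1/n$. The exponential moment in Lemma 5.2 and Minkowski's inequality give $\tilde E[\hat U(\varphi)^4\mid Y]\le C\hat p_n(O)^4\le1$. By the Paley–Zygmund inequality,
$$\tilde P\big(\hat U(\varphi)^2\ge\Sigma/2\mid Y\big)\ge n^{-2}/4.$$

By Lemma 5.2, the inequality $\hat U(B_1)\le2\hat p_n(B_1)$ fails with conditional probability $o(n^{-2})$. Suppose that it holds and that the clipped system has relative error at most $n^{-a}$. Since $\pi_1(\varphi)=0$,
$$|\hat U(\varphi)|\le2n^{-a}\pi_1(B_1)\hat U(\mathbb T)\le4n^{-a}\hat U(B_1)\le Cn^{-a-\theta_0}.$$
The square of this bound is at most $CL^5n^{-\eta/2}\Sigma$, which is less than $\Sigma/2$. So the relative error exceeds $n^{-a}$ with conditional probability at least $n^{-2}/5$. By (13),
$$\tilde P(R_n>\varepsilon n^{-a})\ge\frac{\tilde P(\mathcal A_n)}{10n^2}-e^{-cL^4}.$$
Apply (12), and let $\epsilon\to0$ and then $\eta\to0$. □

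*Proof of Theorem 3.2.* All the upper bounds follow from (15) with $a=0$, Proposition 4.1, and $\Delta_n\le C(R_n+1/L)$. The lower bound in (i) is the extinction estimate just proved. The lower bound in (ii) is a case of Theorem 3.3, proved below.

For (iii), consider a time block of length $r^2$, with $r$ small. By (2), we can choose $c_1>0$ so that $\mathbb P_x(\operatorname{dist}(X_s,0)\le c_1r)\le1/4$ for all $x$ and all $s\in[r^2/2,r^2]$. With probability at least $1/2$, the path then spends time at least $r^2/4$ outside this ball. Hence
$$\sup_x\mathbb E_x\exp\Big(-r^{-2-\alpha}\int_0^{r^2}h(X_s)\,ds\Big)\le1-c.$$
Take $u\equiv-r^{-2-\alpha}$, where $r^{-2}=C_1L$ and $C_1$ is large. By (7), the expected final population under $P^u$ is at most $n(1-c)^{\lfloor C_1L\rfloor}\le1/2$. Since $\|u\|_2^2=(C_1L)^{2+\alpha}$, the result follows from (4). □

## 7. Other mechanisms

Choose $e\in\mathbb R^{d'}$ so that $e\cdot h$ has oscillation 1, and put $G=e\cdot h-\min(e\cdot h)$. The range of $G$ is $[0,1]$, and reversing $e$ replaces $G$ by $1-G$. The map $\mu\mapsto\mu(G)$ is uniformly continuous in $\mathcal W_1$. It therefore suffices to produce either extinction or a fixed error in the mean of $G$.

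*Proof of Theorem 3.3.* We give $Y$ two short bursts of drift. The first removes all particles where $G$ is small, and the second moves the true filter there.

Let $\vartheta=1/100$, $K=8(k_0+1)$, and $s=\lceil\tau n/L\rceil/n$, where $\tau>0$ is a small constant. Put $t_0=1-2s$ and $t_1=1-s$, and define
$$u=\frac{KL}{s}\big(1_{[t_0,t_1)}-2\cdot1_{[t_1,1]}\big)e,\qquad\text{so that}\quad\|u\|_2^2\le\frac{5K^2|e|^2}{\tau}L^3.$$

For the branching type, let $\bar h_t=0$. For the resampling type, let $\bar h_t$ be the average of $h$ over the particles at time $t$. In both cases put $\bar G_t=e\cdot\bar h_t-\min(e\cdot h)$. Reversing $e$ replaces $\bar G$ by $1-\bar G$, so we may assume that $\tilde E\bar G_{t_0}\ge1/2$.

Call a path *slow* if $G$ oscillates by at most $\vartheta$ along it on $[t_0,1]$. By (3), from any position at time $t_0$, the signal fails to be slow with probability at most $Cn^{-M}$. We can make $M$ as large as we wish by decreasing $\tau$.

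*The true filter.* Up to an additive constant that does not depend on the path, $\int u\cdot h(X)$ is always at most $KL$. On slow paths it is within $3\vartheta KL$ of $-KL\,G(X_1)$. Slow paths with $G(X_1)\le\vartheta$ have probability bounded below. For $M\ge2K$ we therefore have
$$\frac{Z^u_1(G>8\vartheta)}{Z_1^u(1)}\le Cn^{4K\vartheta}\big(n^{-5K\vartheta}+n^{K-M}\big)\to0.$$
So $p_1(G>8\vartheta)/Z_1^u(1)\to0$ in $L^1(P^u)$.

The ratio $p_1(1)/Z^u_1(1)$ is a mixture of exponential martingales driven by $Y-\int u$. By Jensen's inequality, $E^u[Z^u_1(1)/p_1(1)]\le e^{H^2}$. It follows that
$$P^u\big(\pi_1(G)\le9\vartheta\big)\to1.\tag{17}$$

*The population average.* Let $\Omega_n=\{s^{-1}\int_{t_0}^{t_1}\bar G_t\,dt\ge1/4\}$. We claim that
$$P^u(\Omega_n)\ge1/5.\tag{18}$$
For the branching type, $\bar G$ is a constant at least $1/2$, so this is clear.

For the resampling type, let $w_t$ be the empirical measure with the normalized likelihood weights accumulated since the last branching time. Within a step, Itô's formula gives
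$$dw_t(G)=w_t(AG)\,dt+\operatorname{Cov}_{w_t}(G,h)\cdot\big(dY_t-w_t(h)\,dt\big)+d(\text{martingale}).$$
On $[t_0,t_1)$ the drift $u$ contributes $(KL/s)\operatorname{Var}_{w_t}(G)\ge0$. The other drift terms are bounded, since $h\in C^2$. Unbiased resampling preserves the expectation of $w_t(G)$. Within a step, the unweighted average $\bar G_t$ also has bounded drift. Thus $E^u\bar G_t\ge\frac12-Cs\ge\frac25$ on $[t_0,t_1]$. Since $\bar G\le1$, this implies (18).

*The particles.* For a branching time $t>t_0$, let $T_t(V)=\int_{t_0}^tu_r\cdot(h(V_r)-\bar h_r)\,dr$. We claim that, for every functional $F\ge0$ of paths on $[t_0,t]$,
$$E^u\sum_iF(V^i)e^{-T_t(V^i)}\le e^{3H^2}N\sup_x\mathbb E_xF(X).\tag{19}$$
To see this, condition on the past and on all particle paths during one step. For the branching type, the expected offspring number is then exactly the exponential of the increment of $T$. For the resampling type, the arithmetic–geometric mean inequality bounds the offspring mean by
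$$\frac{\mu_k(V^j)}{\prod_i\mu_k(V^i)^{1/N}}\le\exp\Big(\int_{k/n}^{(k+1)/n}(h(V^j_r)-\bar h_r)\cdot dY_r+\frac{H^2}{2n}\Big).$$
The expectation of the right side is at most $e^{3H^2/n}$ times the exponential of the increment of $T$. Backward induction proves (19), because the expected population at $t_0$ is $N$.

We have $T_1\le6|e|HKL$. By (19), the expected number of final particles whose ancestral path is not slow is at most $Cn^{k_0+6|e|HK-M}$. This tends to zero if $\tau$ is small.

Next count the particles at time $t_1$ whose ancestral paths satisfy $G\le11\vartheta$ throughout $[t_0,t_1]$. On $\Omega_n$, these paths have $T_{t_1}\le-KL/8$. By (19), their expected number on $\Omega_n$ is at most $Cn^{k_0-K/8}=C/n$.

A final particle with a slow path and $G\le10\vartheta$ must descend from one of these. By (17) and (18), with $P^u$-probability at least $1/6$, every final particle has $G>10\vartheta$ while $\pi_1(G)\le9\vartheta$. On this event either the system is extinct or $\pi^n(G)-\pi_1(G)\ge\vartheta$. Lemma 2.1 completes the proof. □

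*Proof of Proposition 3.4.* Divide $[0,\frac12]$ into $2\lceil C_1L\rceil$ equal intervals. Let $\chi$ be alternately $+1$ and $-1$ on them, and $0$ afterwards. Put $u=20L\chi e$ and $T(v)=\int\chi_tG(v_t)\,dt$.

If $C_1$ is large, (3) shows that, with probability tending to one, every $G(X^i)$ with $i\ge2$ oscillates by at most $1/100$ on each successive pair of intervals. Then $T(X^i)\le1/400$ for all $i\ge2$.

Let $F$ be the event that, during the last nine tenths of each interval, $G(X^1)\ge0.9$ where $\chi=1$ and $G(X^1)\le0.1$ where $\chi=-1$. By (2) and (3), each interval contributes a conditional probability of at least $e^{-CL}$. So $P^u(F)\ge e^{-CL^2}$. On $F$ we have $T(X^1)\ge1/8$.

Under $P^u$ we can write $\Lambda_1(X^i)=n^{20T(X^i)}\Lambda'_i$. Given the paths, $\Lambda'_i$ has mean 1 and $1/\Lambda_i'$ has mean at most $e^{H^2}$. Since $1+\frac1{20}<\frac52$, the normalized weight of $X^1$ tends to one in probability under $P^u(\cdot\mid F)$.

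Given $Y$ and the path of $X^1$ up to time $1/2$, each of the events $G(X_1^1)>3/4$ and $G(X^1_1)<1/4$ has probability at least $c$. Hence $|\pi^n(G)-\pi_1(G)|\ge1/8$ with probability at least $c/2$ under $P^u(\cdot\mid F)$. Since $\|u\|_2^2\le CL^2$, Lemma 2.1 gives the result. □

## 8. Examples

**8.1. Example 1.** Let $d=1$ and $h(x)=y+\cos x$, with $y\ge0$. All values of $y$ describe the same filtering problem.

Suppose that $y\le1$. For a random path from $0$, the function $w_s=\mathbb E\cos\gamma_s$ satisfies $|\dot w_s|\le\sqrt{1-w_s^2}\,v_s$. Therefore
$$D(0)\ge\int_{-y}^1\frac{y+w}{\sqrt{1-w^2}}\,dw=y\arccos(-y)+\sqrt{1-y^2}.$$
From any point, the straight path to the nearest zero of $h$ costs no more than this. So the right side equals $D$. Theorem 3.1 gives
$$\log P(R_n>\varepsilon)\sim\begin{cases}-L^3/54,&y=0,\\-L^3/(54\pi^2),&y=1,\\-L^2/(8(y-1)^2),&y>1.\end{cases}$$

**8.2. Example 2.** For phase tracking, take $d=1$ and $h(x)=\lambda(\cos x,\sin x)$ with $\lambda>0$. The function $w_s=|\mathbb Ee^{i\gamma_s}|$ again satisfies $|\dot w_s|\le\sqrt{1-w_s^2}\,v_s$, so
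$$D(x)\ge\lambda\int_0^1\frac{w\,dw}{\sqrt{1-w^2}}=\lambda.$$
Equality is attained by $\gamma_s=x\pm\pi s/2$ with a fair random sign. No deterministic path is admissible here, because $h$ never vanishes. For every smooth drift, and for $0\le a<1/4$ and $0<\varepsilon<1$,
$$P(R_n>\varepsilon n^{-a})=\exp\Big(-(1+o(1))\frac{(1-4a)^3}{54\lambda^2}(\log n)^3\Big).$$

## REFERENCES

[1] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton University Press, 1982.

[2] D. G. Aronson, *Bounds for the fundamental solution of a parabolic equation*, Bull. Amer. Math. Soc., 73 (1967), pp. 890–896.

[3] J.-D. Benamou and Y. Brenier, *A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem*, Numer. Math., 84 (2000), pp. 375–393.

[4] M. Boué and P. Dupuis, *A variational representation for certain functionals of Brownian motion*, Ann. Probab., 26 (1998), pp. 1641–1659.

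[5] I. Corwin and P. Ghosal, *Lower tail of the KPZ equation*, arXiv:1802.03273.

[6] D. Crisan, *Exact rates of convergence for a branching particle approximation to the solution of the Zakai equation*, Ann. Probab., 31 (2003), pp. 693–718.

[7] D. Crisan, J. Gaines, and T. Lyons, *Convergence of a branching particle method to the solution of the Zakai equation*, SIAM J. Appl. Math., 58 (1998), pp. 1568–1590.

[8] D. Crisan and M. Grunwald, *Large deviation comparison of branching algorithms versus resampling algorithms: Application to discrete time stochastic filtering*, technical report, Statistical Laboratory, Cambridge, 1999.

[9] P. Del Moral and M. Gerber, *A perturbation theory for Feynman–Kac models and their particle interpretations*, arXiv:2610.21587.

[10] P. Del Moral and A. Guionnet, *Large deviations for interacting particle systems: Applications to non-linear filtering*, Stochastic Process. Appl., 78 (1998), pp. 69–95.

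[11] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, New York, 1998.

[12] M. Gerber, *Safety of particle filters: Some results on the time evolution of particle filter estimates*, arXiv:2503.21334.

[13] V. Gurarie and A. Migdal, *Instantons in the Burgers equation*, Phys. Rev. E, 54 (1996), pp. 4908–4914.

[14] M. Hairer and J. Weare, *Improved diffusion Monte Carlo*, arXiv:1207.2866.

[15] Y. Hu and K. Lê, *Asymptotics of the density of parabolic Anderson random fields*, arXiv:1801.03386.

[16] L.-C. Tsai, *Exact lower tail large deviations of the KPZ equation*, arXiv:1809.03410.
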